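\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\RF}{{\em ReFACTor}}
\newcommand{\RFS}{{\em ReFACTor$^*$}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rv}[1]{\mathsf{#1}}
\newcommand{\In}{{\rm in}}
\newcommand{\Out}{{\rm out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{\RFS{} Repeated: Exact Asymptotics and a Limit on Overfitting\\ for Select-and-Refit PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \RFS{} algorithm uses a principal component to select columns of a data matrix, and then recomputes the component on those columns. We ask how much structure can be manufactured from noise by repeating this step. If discarded columns never return, the answer is at most a constant times what one pass already produces. The constant is absolute: it does not depend on the selection rule or on the (fixed) number of rounds. In particular, when a small fraction $\eps$ of the columns survives, the top eigenvalue is inflated by $O(\sqrt\eps)$, whereas bounds over all subsets give $\sqrt{\eps\log(1/\eps)}$. A single round that admits new columns brings the logarithm back. In the presence of a low-rank signal, our bound is a post-selection error bar for the signal captured. We also derive the exact high-dimensional limit of iterated \RFS{}, and show that no fixed number of rounds finds a signal below the BBP threshold. The main tool is a conditioning principle for adaptively chosen exact SVDs, which requires no spectral gap.
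\end{abstract}

\section{Introduction}

Let $Y=X+Z$ be an $m$-by-$n$ data matrix, where $X$ has low rank and $Z$ is noise. For signals with few nonzero columns, Gavish, Schweiger, Rahmani and Halperin \cite{GSRH} propose to rank the columns of $Y$ using its Singular Value Decomposition (SVD). In rank one, their statistic for the column $[Y]_j$ is
\[
T_j=\ip{u}{[Y]_j}^2,
\]
where $u$ is the leading left singular vector. Their estimator \RF{} keeps the $t$ best columns of the truncated SVD. Its variant \RFS{} keeps the $t$ best columns of $Y$ and computes a new SVD. This variant is the one applied to DNA methylation data \cite{GSRH,Rahmani}, but the theorems of \cite{GSRH} do not cover it.

\paragraph{Repeated selection.}
Unlike \RF{}, the variant \RFS{} produces a new vector $u$, and hence a new ranking of the columns. It can therefore be run again, in two ways. One may rank all $n$ columns afresh, or rank only the survivors and discard some more. The second scheme is the inner loop of gene shaving \cite{Hastie}, which typically discards a tenth of the columns per round. Either way, each round fits the noise that was favored by the round before.

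\paragraph{Connections with earlier work.}
Refitting and greedy elimination are familiar devices in sparse PCA \cite{MWA}. Related thresholded iterations have error rates for sufficiently strong signals \cite{Ma,YZ}. The spectrum after selection has been studied when columns are screened by their norms \cite{JL,JKW}, a rule that looks at each column separately. For a general data-dependent set of $\eps n$ columns, the standard tool is a union bound \cite{CT}. If the noise entries have variance $1/n$ and $m/n\to\beta$, it bounds the top singular value of the selected noise by
\begin{equation}\label{union}
\sqrt\beta+\sqrt\eps+\sqrt{2\eps(1+\log(1/\eps))}+o(1).
\end{equation}

Exact asymptotics for algorithms built from matrix-vector products come from Gaussian conditioning \cite{Bolt,BM}. The result closest to our method is that of Montanari and Venkataramanan \cite[Lemma B.3]{MV}, who describe a spiked matrix conditionally on its outlier eigenvectors. We need to condition on several decompositions, of submatrices that depend on one another, and on singular vectors that need not be outliers. Such vectors cannot be approximated by a bounded number of power iterations. We use a change of variables of Kac--Rice type. The idea of transferring exponentially likely events from a planted model in this way comes from work on TAP equations \cite{CFM,Huang}.

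\paragraph{Motivation: Can a shaved component be trusted?}
After many rounds the analyst holds a small set of columns with a large leading singular value. Part of that value is due to selection. One might expect this part to accumulate from round to round until it reaches the order of \eqref{union}. We know of no earlier result that rules this out.

\paragraph{The algorithms.}
A {\em select-and-refit procedure} runs rounds $l=0,\dots,L$ as follows.
\begin{enumerate}
\item Choose a set $S_l$ of $t_l$ columns, as an arbitrary measurable function of $(u_i,h_i)_{i<l}$. Let $\Pi_l$ be the corresponding coordinate projection.
\item Compute the top singular value $y_l$ of $Y\Pi_l$ and its left and right singular vectors $u_l,v_l$.
\item Compute the scores $h_l=Y^\top u_l$ of all $n$ columns.
\end{enumerate}
We call it a {\em shaving procedure} if $S_0\supsetneq S_1\supsetneq\dots\supsetneq S_L$. We call it {\em iterated} \RFS{} if $S_0$ contains all columns and $S_{l+1}$ indexes the largest entries of $|h_l|$, taken either among all columns or among those in $S_l$. With $L=1$ this is \RFS{}.

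\paragraph{Synopsis.}
We prove that every shaving procedure that ends with $\eps n$ columns satisfies
\[
\Big|\sqrt{y_L^2-\beta}-\|Xv_L\|\Big|\le\sqrt{\eta(\eps)}+C(\beta\eps)^{1/4},
\]
where $C$ is an absolute constant and $\eta(\eps)\sim2\eps\log(1/\eps)$ as $\eps\to0$. Both terms are already needed for one pass of \RFS{}, and the inequality is false for procedures that may add columns. We also give an exact recursion for iterated \RFS{}.

\section{Setup and notation}

The entries of $Z$ are independent $\Nc(0,1/n)$. The signal is $X=\sum_{i\le r}x_ia_ib_i^\top$, where $A=[a_1,\dots,a_r]$ and $B=[b_1,\dots,b_r]$ are deterministic with orthonormal columns. The rank $r\ge0$, the values $x_1\ge\dots\ge x_r>0$ and the number $L$ are fixed, while
\[
n\to\infty,\qquad m/n\to\beta\in(0,\infty),\qquad t_l/n\to\eps_l\in(0,1].
\]
Norms are Euclidean or operator norms, and $P_U$ projects onto a subspace $U$. The sign of $u_l$ is fixed by making its first nonzero entry positive. Since $Y$ has a density, almost surely every column submatrix has a simple top singular value whose right singular vector has no zero entry. For $\rv g\sim\Nc(0,1)$ put
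\[
\eta(\eps)=\E\big[\rv g^2;\ |\rv g|>c\big],\qquad\text{where }\Pr(|\rv g|>c)=\eps .
\]
This is the largest value of $\E[\rv g^2;\rv S]$ over events $\rv S$ of probability $\eps$.

An event is {\em negligible} if its probability is at most $C\exp(-cn)$ for some $C,c>0$. We write $\xi\approx\xi'$ if $\{\|\xi-\xi'\|>\delta\}$ is negligible for every $\delta>0$. The {\em empirical law} of $w_1,\dots,w_j\in\R^n$ is the uniform distribution on the rows of $\sqrt n\,[w_1,\dots,w_j]$. A set $S$ enters such a list as $n^{-1/2}1_S$. The quadratic Wasserstein distance is $d_2$.

\section{What a refit reveals}\label{reveal}

Define the {\em history} $\F_l=(Y^\top A,(u_i,h_i)_{i<l})$. The procedure does not see $Y^\top A$, but including it lets us treat signal and noise together. Put
\[
U_l=\spn(a_1,\dots,a_r,u_0,\dots,u_{l-1}),\qquad V_l=\spn(v_0,\dots,v_{l-1}),\qquad P_l=P_{V_l}.
\]
The history determines $S_l$, $U_l$, $V_l$, $P_{U_l}Y$ and $N_l=Y^\top P_{U_l}Y$. Because $YV_l\subset U_l$, the {\em residual}
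\[
R_l=Y-P_{U_l}Y
\]
lies in $U_l^\perp\otimes V_l^\perp$. Let $\gamma_{\F_l}$ be the centered Gaussian measure on this space with variance $1/n$ in every direction.

Call round $l$ {\em active} if $u_l\notin U_l$, which forces $v_l\notin V_l$. For an active round, let $e_l$ and $q_l$ be the unit vectors along $u_l-P_{U_l}u_l$ and $v_l-P_lv_l$. Define $p_l$ and $g_l$ by
\begin{equation}\label{innov}
p_l=Y^\top e_l=\sqrt\beta\,q_l+g_l .
\end{equation}
Both are orthogonal to $V_l$.

If $q_l$ had been chosen before looking at $R_l$, then $g_l$ would be essentially an independent $\Nc(0,I/n)$ vector, as in the bidiagonalization of a Gaussian matrix \cite{Silv}. Here $q_l$ solves an eigenvalue problem that involves $R_l$. We will show that $g_l$ is nevertheless Gaussian relative to the history, and that the optimization only makes $q_l$ correlate with $g_l$. For instance, on pure noise with all columns, $Y^\top u_0\approx\sqrt\beta\,v_0+v_0$, so $g_0\approx q_0=v_0$.

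To describe the next singular value, define for $\theta\ge\sqrt{\beta/\eps_l}$
\[
\varphi=1+1/\theta,\qquad \rho=\frac{\beta}{\eps_l\theta^2},\qquad z_l(\theta)=\eps_l(1+\theta)+\beta\varphi,
\]
\begin{equation}\label{pencil}
H_l(\theta)=\eps_l(1+\theta)I-\Pi_l\,(N_l-\beta\varphi P_l)\,\Pi_l .
\end{equation}
The function $z_l$ increases from the Marchenko--Pastur edge $(\sqrt\beta+\sqrt{\eps_l})^2$, and $H_l'(\theta)\succeq z_l'(\theta)I$. Let
\begin{equation}\label{theta}
\theta_l=\min\big\{\theta\ge\sqrt{\beta/\eps_l}\ :\ H_l(\theta)\succeq0\big\}.
\end{equation}

\section{Main results}

\begin{theorem}\label{fresh}
{\bf The residual behaves like fresh noise.}
Consider any select-and-refit procedure and any $l\le L+1$. Let $\Bc(\F)$ be a jointly measurable family of sets with $\sup_\F\gamma_\F(\Bc(\F))\le C\exp(-cn)$. Then the event $\{R_l\in\Bc(\F_l)\}$ is negligible. Moreover, for $l\le L$,
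\[
y_l^2\approx z_l(\theta_l).
\]
\end{theorem}

When $X=0$, the number $\theta_l$ is computed from earlier outputs alone. The analyst can thus tell in advance what noise would yield in the next round. Our central result bounds the accumulated effect of all rounds.

\begin{theorem}\label{shave}
{\bf Overfitting does not accumulate under shaving.}
There is an absolute constant $C$ with the following property. For every $\beta$, every signal, every $L$ and every shaving procedure, with $\eps=\eps_L$ and with probability tending to one,
\begin{equation}\label{main}
\Big|\sqrt{y_L^2-\beta}-\|Xv_L\|\Big|\le\sqrt{\eta(\eps)}+C(\beta\eps)^{1/4}.
\end{equation}
The same holds with $y_L\|A^\top u_L\|$ in place of $\|Xv_L\|$.
\end{theorem}

The second version estimates the cosine between $u_L$ and the column space of $X$. This is the relevant quantity when $u_L$ is used to remove a confounder, as in methylation studies. For $X=0$, fixed $\beta$ and small $\eps$, the theorem gives $y_L\le\sqrt\beta+O(\sqrt\eps)$. This removes the logarithm from \eqref{union}, and is the order obtained by choosing columns without looking at the data.

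\begin{theorem}\label{sharp}
{\bf The bound is sharp, and adding columns breaks it.}
Let $X=0$ and $t/n\to\eps\in(0,1)$.
\begin{enumerate}
\item[(a)] One pass of \RFS{} with $t$ columns gives $y_1^2-\beta\ge\max\{\eta(\eps),2\sqrt{\beta\eps}\}-o_P(1)$.
\item[(b)] Let $S_0$ be a fixed set of $\lfloor t/2\rfloor$ columns. Form $S_1$ by adding the $\lceil t/2\rceil$ other columns with the largest $|h_0|$. Then $y_1^2-\beta\ge\sqrt{\beta\eta(\eps)/2}-o_P(1)$.
\end{enumerate}
\end{theorem}

Letting $\beta\to0$ in (a) shows that the coefficient of $\sqrt{\eta(\eps)}$ in \eqref{main} cannot be lowered. Letting $\eps\to0$ in (b) violates \eqref{main} for every $C$, and attains the order of \eqref{union}.

We turn to iterated \RFS{}. Assume that each selection discards a positive fraction of its candidates, and that the empirical law of $B$ converges in $d_2$ to the law of a random vector $\rv B$. Let $\rv G_i,\rv g_l$ be independent standard normals, independent of $\rv B$, and put $\rv s_i=x_i\rv B_i+\rv G_i$. We work in $L^2$ of these variables. A {\em trajectory} starts from the sure event $\rv S_0$ and continues as follows.
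\begin{enumerate}
\item Define $H_l$ and $\theta_l$ by \eqref{pencil} and \eqref{theta}, where now
\[
\Pi_l=1_{\rv S_l},\qquad P_l=\sum_{i<l}\rv q_i\otimes\rv q_i,\qquad N_l=\sum_{i\le r}\rv s_i\otimes\rv s_i+\sum_{i<l}\rv p_i\otimes\rv p_i .
\]
Evaluate $\varphi$, $\rho$ and $z_l$ at $\theta_l$.
\item Choose $\rv f\in\ker H_l(\theta_l)$ and $\tau>0$ with $\|\rv f\|^2+\rho\tau^2=1$ and $\|\rv f-P_l\rv f\|^2=(1-\rho)\tau^2$. If $\rho=1$, take $\rv f=0$ and $\tau=1$.
\item Put
\begin{equation}\label{rec}
\rv v_l=\rv f+\frac{\sqrt\beta\,\tau}{\eps_l\theta_l}1_{\rv S_l}\rv g_l,\quad
\rv q_l=\frac{\rv v_l-P_l\rv f}{\tau},\quad
\rv p_l=\sqrt\beta\,\rv q_l+\rv g_l,\quad
\rv h_l=\frac{N_l\rv f+\sqrt\beta\,\varphi\tau\,\rv p_l}{\sqrt{z_l}} .
\end{equation}
\item Let $\rv S_{l+1}$ be $\{|\rv h_l|>c\}$ or $\rv S_l\cap\{|\rv h_l|>c\}$, according to the rule in use, with $c>0$ chosen to give probability $\eps_{l+1}$.
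\end{enumerate}
Step 1 is an eigenvalue problem of size at most $r+2l$. If the kernels in step 2 have dimension at most one, the law of the trajectory is unique up to signs.

\begin{theorem}\label{evolution}
{\bf Exact limit of iterated \RFS{}.}
The empirical law of $(B,Y^\top A,(S_l,v_l,h_l)_{l\le L})$ is within $d_2$-distance $o_P(1)$ of the law of $(\rv B,\rv s,(1_{\rv S_l},\rv v_l,\rv h_l)_{l\le L})$ for some trajectory. For that trajectory, up to $o_P(1)$,
\[
y_l^2=z_l,\qquad B^\top v_l=\E[\rv B\,\rv v_l],\qquad A^\top u_l=z_l^{-1/2}\,\E[\rv s\,\rv v_l].
\]
\end{theorem}

\begin{theorem}\label{blind}
{\bf Iteration creates an outlier, but does not find a weak signal.}
In the setting of Theorem \ref{evolution}:
\begin{enumerate}
\item[(a)] If $x_1\le\beta^{1/4}$, the trajectories are those of pure noise. In every round, $\rv S_l$ is independent of $\rv B$, and $A^\top u_l$ and $B^\top v_l$ tend to zero in probability.
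\item[(b)] Suppose that all columns are ranked in every round and that $\eps_l=\eps$ for $l\ge1$. Then, with or without a signal, $y_{l+1}^2-y_l^2$ is bounded away from zero in probability for $l\ge1$. Hence $y_l^2$ is separated from the edge $(\sqrt\beta+\sqrt\eps)^2$ for all $l\ge2$.
\end{enumerate}
\end{theorem}

\section{Worked examples}

{\bf No selection.} Let $r=1$ and $x=x_1>\beta^{1/4}$. In round $0$ we find $\theta_0=x^2$ and $\rv f=\sqrt{(1-\beta/x^4)/(1+x^2)}\;\rv s$. Theorem \ref{evolution} returns the known limits \cite{BGN}
\[
y_0^2\to(1+x^2)(1+\beta/x^2),\qquad \ip{a_1}{u_0}^2\to\frac{x^4-\beta}{x^4+\beta x^2},\qquad \ip{b_1}{v_0}^2\to\frac{x^4-\beta}{x^4+x^2}.
\]

\noindent{\bf Pure noise.} Here $\rv v_0=\rv g_0$, and $\theta_1$ is the least $\theta\ge\sqrt{\beta/\eps}$ with
\[
\eps(1+\theta)\ge\eta(\eps)\big((1+\sqrt\beta)^2-\beta\varphi\big).
\]
A square matrix with half of its columns kept is one of the shapes simulated in \cite{GSRH}. For it the formula gives $z_1=3.80$ to two decimals, while the edge is $2.91$.

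\section{Proof setup and useful Lemmas}

The first two lemmas concern a {\em Gaussian round}. Fix subspaces $U\subset\R^m$ and $V\subset\R^n$ of dimension at most $k$, a matrix $F=P_UF$ with $\|F\|\le k$, and a set $S$ of $t$ columns with $t/n\to\eps$. Let $Y=F+G$, where $G$ is Gaussian on $U^\perp\otimes V^\perp$ with variance $1/n$.

We use the notation of Section \ref{reveal} without the index $l$, with $N=F^\top F$ and $P=P_V$. The number $\theta$ is given by \eqref{theta}, and $\varphi,\rho,z$ are evaluated there. All claims are made on the event that the top singular value of $Y\Pi$ is simple. They are uniform in $U,V,F,S$.

Let $E$ be the smallest $\Pi$-invariant subspace containing $V$ and the rows of $F$, so that $\dim E\le4k$. Write
\[
\R^n=E\oplus E_\In\oplus E_\Out,\qquad E_\In=E^\perp\cap\R^S,\qquad E_\Out=E^\perp\cap\R^{S^c}.
\]
Subscripts $E$, $\In$, $\Out$ denote components, and $P_\In$ projects onto $E_\In$. The blocks $G_E,G_\In,G_\Out$ are independent. In an active round $Gq=de$ for some $d>0$. Put $f=v_E$ and $\tau=\|v-Pv\|$.

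\begin{lemma}\label{one}
{\bf One Gaussian round.}
We have $y^2\approx z$. For large $n$, almost surely $u\in U$ implies $v\in V$. On the event that the round is active,
\begin{equation}\label{typical}
d\approx\sqrt\beta\,\varphi,\qquad \|q_\In\|^2\approx\rho,\qquad p_E\approx\sqrt\beta\,q_E,\qquad p_\In=(y^2/d)\,q_\In,
\end{equation}
\begin{equation}\label{vector}
H(\theta)f\approx0,\qquad v\approx f+\frac{\sqrt\beta\,\tau}{\eps\theta}\Pi g,\qquad \|f-Pf\|^2\approx(1-\rho)\tau^2,\qquad yh=Nf+\tau d\,p .
\end{equation}
On the same event, ${\rm dist}(g,\mathcal C)\approx0$ for every fixed set $\mathcal C$ of $\Nc(0,I/n)$-measure at least $1/2$.
\end{lemma}

\begin{lemma}\label{jac}
{\bf A round preserves negligible sets.}
In an active Gaussian round, $(y,u,v,q,h)$ is a function of $(e,p)$. Let $G'=G-ep^\top$, and let $\gamma_{e,p}$ be the Gaussian measure of variance $1/n$ on $(U\oplus\R e)^\perp\otimes(V\oplus\R q)^\perp$. If $\gamma_{e,p}(\Bc(e,p))\le C\exp(-cn)$ for all $(e,p)$, then the event that the round is active and $G'\in\Bc(e,p)$ is negligible.
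\end{lemma}

The next lemma is about the actual procedure. It is deduced from Theorem \ref{fresh}.

\begin{lemma}\label{emp}
{\bf The vectors $g_l$ have Gaussian entries.}
Let $\mu$ be the empirical law of a fixed number of vectors determined by $\F_l$, and let $\mu^+$ be their joint empirical law with $g_l$. On the event that round $l$ is active,
\[
d_2\big(\mu^+,\mu\otimes\Nc(0,1)\big)\le\omega_n(\mu)+o_P(1).
\]
Here $\omega_n$ is deterministic, and $\omega_n(\mu_n)\to0$ along any sequence $\mu_n$ that converges in $d_2$.
\end{lemma}

The last lemma is deterministic, and is the source of the absolute constant. Its proof shows that no linear combination of early singular vectors can concentrate on a much later set of survivors.

\begin{lemma}\label{det}
{\bf Nested eigenvectors.}
Let $\Pi_0\succeq\dots\succeq\Pi_L$ be orthogonal projections, and let $v_i=\Pi_iv_i$ be linearly independent. Let $P_l$ project onto $V_l=\spn(v_0,\dots,v_{l-1})$. Let $W,\Gamma$ be matrices with $W^\top V_l\subset V_l$ for all $l$, and put
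\[
M=\sqrt\beta\,(W+W^\top)+\Gamma\Gamma^\top .
\]
Suppose that numbers $\lambda_0\ge\dots\ge\lambda_L$ and $\eps_i>0$ satisfy
\begin{enumerate}
\item[(i)] $\Pi_iMv_i=\lambda_iv_i$ and $\lambda_i\ge2\sqrt{\beta\eps_i}$;
\item[(ii)] $\Pi_iM\Pi_i\preceq2\lambda_iI$;
\item[(iii)] $\|\Pi_jW(I-P_l)\|\le2\,\eps_j^{3/8}\eps_l^{1/8}$ whenever $l\le j$.
\end{enumerate}
Then $\sqrt\beta\,\|\Pi_LW\Pi_L\|\le C(\beta\eps_L)^{1/4}\sqrt{\lambda_L}$ for an absolute constant $C$.
\end{lemma}

\section{Proofs}

The lemmas are proved in the Supporting Information below.

\paragraph{Proof of Theorem \ref{fresh}.}
We use induction on $l$. Given $\F_0=Y^\top A$, the residual $R_0$ has exactly the law $\gamma_{\F_0}$. Fix $k\ge r+L+1$ so large that $\{\|Y\|>k\}$ is negligible.

Let $\Bc$ be a family at level $l+1$. For a history $\F$ at level $l$, let $F$ be the matrix $P_{U_l}Y$ that it determines. If $\|F\|>k$, put $\Bc'(\F)=\emptyset$. Otherwise let $\Bc'(\F)$ consist of those $G$ for which round $l$, run on $F+G$, has a simple top singular value and yields a history $\F'$ and a residual in $\Bc(\F')$.

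By Lemma \ref{jac}, the part of $\Bc'(\F)$ on which the round is active has exponentially small $\gamma_\F$-measure, uniformly in $\F$. If the round is not active, then $u\in U_l$ and almost surely $v\in V_l$. In that case $(y,u,v)$ is the top triple of $F\Pi_l$, so $\F'$ is determined by $\F$. The residual is still $G$, and $\gamma_{\F'}=\gamma_\F$. This part is therefore exponentially small too. The induction hypothesis, applied to $\Bc'$, proves the first claim.

The first claim transfers every statement of Lemma \ref{one} to round $l$ of the actual procedure. In particular $y_l^2\approx z_l(\theta_l)$.
\qed

\paragraph{Proof of Theorem \ref{shave}.}
The support of $v_i$ is exactly $S_i$, so the $v_i$ are linearly independent. By Lemma \ref{one} and Theorem \ref{fresh}, all rounds are active outside a negligible event. Put
\[
\lambda_i=y_i^2-\beta,\qquad W=\sum_{i\le L}g_iq_i^\top,\qquad \Gamma=[\,Y^\top A,\ g_0,\dots,g_L\,].
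\]
The $\lambda_i$ are nonincreasing. Since $g_i\perp V_i$, we have $W^\top V_l\subset V_l$. Inserting \eqref{innov} into $N_{L+1}=Y^\top AA^\top Y+\sum_ip_ip_i^\top$ gives the exact identity
\begin{equation}\label{ident}
Y^\top Y-\beta I=M+\big[R_{L+1}^\top R_{L+1}-\beta(I-P_{L+1})\big].
\end{equation}
We check that the hypotheses of Lemma \ref{det} hold with probability tending to one.

(i) The bracket in \eqref{ident} annihilates $v_i$, so $\Pi_iMv_i=\lambda_iv_i$. Theorem \ref{fresh} gives $\lambda_i\ge2\sqrt{\beta\eps_i}+\eps_i-o_P(1)$.

(ii) The range of $\Pi_iM\Pi_i$ lies in $\R^{S_i}$, has bounded dimension, and is determined by $\F_{L+1}$. For a Gaussian residual, the compression of the bracket to this range would be $\approx0$. By Theorem \ref{fresh} the same holds for $R_{L+1}$. Hence $\Pi_iM\Pi_i\preceq(\lambda_i+o_P(1))I$.

(iii) Repeated use of Lemma \ref{emp} shows that the rows of $\sqrt n\,[g_l,\dots,g_L]$ indexed by $S_l$ have an empirical distribution that converges in $d_2$ to the standard Gaussian. Since $S_j\subset S_l$,
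\[
\|\Pi_jW(I-P_l)\|^2=\sup_{\|c\|=1}\Big\|\Pi_j\sum_{i\ge l}c_ig_i\Big\|^2\le\eps_l\,\eta(\eps_j/\eps_l)+o_P(1).
\]
H\"older's inequality gives $\eta(s)\le105^{1/4}s^{3/4}$, and $105^{1/8}<2$.

Now $\lambda_L=\ip{v_L}{Mv_L}=\|\Gamma^\top v_L\|^2+2\sqrt\beta\ip{v_L}{Wv_L}$, so Lemma \ref{det} yields
\[
\Big|\sqrt{\lambda_L}-\|\Gamma^\top v_L\|\Big|\le\frac{\big|\lambda_L-\|\Gamma^\top v_L\|^2\big|}{\sqrt{\lambda_L}}\le2C(\beta\eps)^{1/4}.
\]
By Lemma \ref{emp} again, the empirical law of $\Gamma_0=[Z^\top A,g_0,\dots,g_L]$ is asymptotically standard Gaussian. Thus $\|\Gamma_0^\top v_L\|\le\sqrt{\eta(\eps)}+o_P(1)$. The vector $\Gamma^\top v_L$ is within $\|\Gamma_0^\top v_L\|$ of both $(A^\top Xv_L,0)$ and $(A^\top Yv_L,0)$. These have norms $\|Xv_L\|$ and $y_L\|A^\top u_L\|$. Enlarging $C$ absorbs the $o_P(1)$ term.
\qed

\paragraph{Proof of Theorem \ref{sharp}.}
(a) The vector $v_0$ is uniform on the sphere, so $\|\Pi_1v_0\|^2\to\eta=\eta(\eps)$. Also $N_1=y_0^2v_0v_0^\top$ and $y_0^2\to(1+\sqrt\beta)^2$. Testing $H_1(\theta_1)\succeq0$ on $\Pi_1v_0$ gives
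\[
z_1(\theta_1)\ge\eta(1+\sqrt\beta)^2+(1-\eta)\beta\varphi-o_P(1)\ge\beta+\eta-o_P(1).
\]
In addition $z_1(\theta_1)\ge(\sqrt\beta+\sqrt\eps)^2$. Apply Theorem \ref{fresh}.

(b) Given $u_0$, the scores outside $S_0$ are independent $\Nc(0,1/n)$. They are also independent of the corresponding columns of $(I-u_0u_0^\top)Y$. Let $h'$ be the restriction of $h_0$ to the added columns, and let $w=h'/\|h'\|$. There are at least $n/2$ candidates, so $\|h'\|^2\ge\eta/2-o_P(1)$. By independence, $\|Yw\|^2\ge\beta-o_P(1)$. Therefore
\[
y_1^2\ge\tfrac12\|Y(v_0+w)\|^2=\tfrac12\big(y_0^2+\|Yw\|^2\big)+y_0\|h'\|\ge\beta+\sqrt{\beta\eta/2}-o_P(1).
\]
\qed

\paragraph{Proof of Theorem \ref{evolution}.}
Every subsequence has a further one along which the errors in Lemma \ref{one} (transferred by Theorem \ref{fresh}) and in Lemma \ref{emp} vanish almost surely, in all rounds. Fix such an outcome. It suffices to show that any subsequence can be refined so that the empirical law of $B$, $Y^\top A$ and all $S_i,g_i,q_i,p_i,v_i,h_i$ converges to that of a trajectory. Suppose this has been done for the rounds before $l$ and for $S_l$. For $l=0$ it is the law of large numbers.

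We first claim that, in the limit, no nonzero element of the range of $P_l$ vanishes off $\rv S_l$. This is trivial for $l=0$. For $l\ge1$, condition on all variables preceding $\rv g_{l-1}$. By \eqref{rec}, elements of the range are then affine functions of $\rv g_{l-1}$. So is $\rv h_{l-1}$, with positive slope. The complement of $\rv S_l$ contains $\{|\rv h_{l-1}|\le c\}$, which is a nondegenerate interval of values of $\rv g_{l-1}$. An affine function that vanishes on it is zero, which proves the claim.

It follows that $\tau=\|v_l-P_lv_l\|$ stays away from zero, so round $l$ is eventually active. The spectrum of $H_l(\theta)$ depends continuously on the Gram matrix of the earlier vectors restricted to $S_l$. Since $H_l'\succeq z_l'I$, the numbers $\theta_l$ converge to the value in step 1.

The relation $H_l(\theta_l)f\to0$ expresses $f$, up to $o(1)$, as a combination of those restricted vectors with bounded coefficients. Refine the subsequence so that the coefficients and $\tau$ converge. Lemma \ref{emp} and \eqref{typical}--\eqref{vector} then give steps 2 and 3. If $\rho=1$, then $\rv f=P_l\rv f$, and the claim forces $\rv f=0$. Finally, $\rv h_l$ has a density, so selection of the largest scores converges to step 4. The formula for $A^\top u_l$ follows from $y_lA^\top u_l=A^\top Yv_l$.
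\qed

\paragraph{Proof of Theorem \ref{blind}.}
(a) Suppose inductively that $\rv q_i$ and $\rv p_i$, for $i<l$, are odd functions of $(\rv g_0,\dots,\rv g_{l-1})$, and that $1_{\rv S_l}$ is an even function of these variables. Then $1_{\rv S_l}\rv s_j$ is orthogonal to all $\rv q_i$ and $\rv p_i$, and
\[
H_l(\theta)\,1_{\rv S_l}\rv s_j=\eps_l(\theta-x_j^2)\,1_{\rv S_l}\rv s_j .
\]
Because $x_j^2\le\sqrt\beta$, this eigenvalue is nonnegative at $\theta=\sqrt{\beta/\eps_l}$ and positive beyond it. On the orthogonal complement of these vectors, $H_l$ agrees with its version for $X=0$. Hence steps 1 and 2 are those of pure noise, and \eqref{rec} continues the induction. Since $\rv v_l$ is centered and independent of $(\rv B,\rv s)$, both overlaps vanish.

(b) We have $y_{l+1}^2\ge\|\Pi_{l+1}h_l\|^2$ and $y_l^2=\|\Pi_lh_l\|^2$. Along any convergent subsequence in the preceding proof, the limit of $y_{l+1}^2-y_l^2$ is therefore at least $\E[\rv h_l^2;\rv S_{l+1}]-\E[\rv h_l^2;\rv S_l]$. Up to null sets, $\rv S_{l+1}$ is the unique maximizer of $\E[\rv h_l^2;\,\cdot\,]$ among events of probability $\eps$. It differs from $\rv S_l$, because it depends nontrivially on $\rv g_l$. So every such limit is positive.
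\qed

\section{Conclusion}

Repeating \RFS{} fits the noise, and no fixed number of rounds reveals a signal below the BBP threshold. As long as columns are only discarded, however, the total overfitting stays within a constant factor of that of one pass on pure noise, whatever rule is used. The final singular value then measures the captured signal to the accuracy \eqref{main}.

Our results assume Gaussian noise, one component per round, and a number of rounds that does not grow with $n$. They cover shaving a tenth of the columns per round down to any fixed fraction, but not the removal of one column at a time. We have not determined the best constant $C$.

\section*{Supporting Information: proofs of the Lemmas}

Below, $o_\delta(1)$ denotes a quantity bounded by a deterministic function of $\delta$ that vanishes as $\delta\to0$.

\paragraph{Proof of Lemma \ref{one}.}
Let $\Sigma=G_\In G_\In^\top$, acting on $U^\perp$, and let $z_*=(\sqrt\beta+\sqrt\eps)^2$. We use three standard facts, each with exponentially small deviation probabilities \cite{AGZ,BS,RV}. The spectral distribution of $\Sigma$ converges to the Marchenko--Pastur law. Next, $\|\Sigma\|\approx z_*$ and $\|G\|\approx1+\sqrt\beta$. Finally, for bounded $\psi$, the Hanson--Wright inequality gives
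\begin{equation}\label{hw}
G_E^\top\psi(\Sigma)G_E\approx n^{-1}\tr\psi(\Sigma)\,(P_E-P).
\end{equation}
For a parameter $\vartheta>\sqrt{\beta/\eps}$ put $Q=(z(\vartheta)-\Sigma)^{-1}$. The Marchenko--Pastur Stieltjes transform and its derivative give
\begin{equation}\label{mp}
\tfrac1n\tr(zQ)\approx\beta\varphi,\qquad \tfrac1n\tr(\Sigma Q^2)\approx\frac{\rho}{1-\rho},\qquad \tfrac1n\tr(z^2Q^2)\approx\frac{\beta\varphi^2}{1-\rho},
\end{equation}
with $z,\varphi,\rho$ evaluated at $\vartheta$. These relations, and the corresponding cases of \eqref{hw}, are uniform on compact sets of $\vartheta$.

{\em The singular value.} Since $YP_\In=G_\In$, we have $y^2\ge\|\Sigma\|$. On $\R^S=\Pi E\oplus E_\In$, the Schur complement of the $E_\In$ block of $z(\vartheta)-\Pi Y^\top Y\Pi$ is the compression to $\Pi E$ of
\[
z(\vartheta)-N-z(\vartheta)\,G_E^\top QG_E .
\]
By \eqref{hw} and \eqref{mp}, it is $\approx H(\vartheta)$ on $\Pi E$. It is positive definite exactly when $z(\vartheta)>y^2$. Off $\Pi E$, the matrix $H(\vartheta)$ is a positive multiple of the identity. Since $H'\succeq z'I$, we get $y^2\approx z(\theta)$.

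If $u\in U$, then $v=\Pi F^\top u/y\in E$ and $Gv=0$. Almost surely $G$ is injective on $E\cap V^\perp$, so $v\in V$.

{\em Proof of \eqref{typical}.} In an active round $q=q_E+q_\In$ and $Gv=\tau de$. Hence $yh=Y^\top Yv=Nf+\tau dp$. Projecting $y\Pi h=y^2v$ onto $E_\In$ gives $y^2q_\In=d\,p_\In=d\,G_\In^\top e$. Inserting this in $de=Gq$ gives
\begin{equation}\label{res}
d\,(y^2-\Sigma)\,e=y^2Gq_E .
\end{equation}
Fix $\delta>0$, and suppose first that $y^2\ge z_*+\delta$. Choose $\vartheta$ with $z(\vartheta)=y^2$, so that $\vartheta\approx\theta$. Then $de=y^2QGq_E$ and $q_\In=G_\In^\top QGq_E$. By \eqref{hw} and \eqref{mp},
\[
\|q_\In\|^2\approx\frac{\rho}{1-\rho}\|q_E\|^2,\qquad d^2\approx\frac{\beta\varphi^2}{1-\rho}\|q_E\|^2,\qquad d\,p_E\approx\beta\varphi\,q_E .
\]
Together with $\|q\|=1$, these give \eqref{typical}.

Suppose next that $y^2<z_*+\delta$, and choose $\vartheta$ with $z(\vartheta)=z_*+2\delta$. Then $0\preceq Q(y^2-\Sigma)\preceq I$, so \eqref{res} gives $y^2\|QGq_E\|\le d\le\|G\|$. The last limit in \eqref{mp} diverges as $\delta\to0$. Outside a negligible event, therefore, $\|q_E\|=o_\delta(1)$. From $d=\ip pq$ we obtain
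\[
d^2=d\ip{p_E}{q_E}+y^2\|q_\In\|^2=z_*+o_\delta(1).
\]
Now \eqref{res} shows that $\|(z_*-\Sigma)e\|=o_\delta(1)$. So $e$ is within $o_\delta(1)$ of the spectral subspace of $\Sigma$ for a deterministic interval of length $o_\delta(1)$ around $z_*$. This subspace has dimension $o_\delta(1)n$, and \eqref{hw} gives $\|p_E\|=\|G_E^\top e\|=o_\delta(1)$. At the edge, $\rho=1$ and $\beta\varphi^2=z_*$. Thus \eqref{typical} holds up to $o_\delta(1)$ in this case. As $\delta$ is arbitrary, \eqref{typical} follows.

{\em The remaining claims.} Since $z=\varphi(\eps\theta+\beta)$, the relations \eqref{typical} give
\[
g_E\approx0,\qquad g_\In\approx\frac{\eps\theta}{\sqrt\beta}\,q_\In,\qquad \|g_\In\|^2\approx\eps .
\]
As $v=f+\tau q_\In$ and $f-Pf=\tau q_E$, the second and third relations of \eqref{vector} follow. Projecting $y\Pi h=y^2v$ onto $E$ gives $y^2f\approx\Pi Nf+\beta\varphi\,\Pi(f-Pf)$, which is the first.

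Rotating $E_\In$ preserves the law of $Y$ and does not change $u$. Hence, given that the round is active, the direction of $g_\In$ is uniform. The vector $g_\Out=G_\Out^\top e$ is exactly Gaussian, and is independent of $(G_E,G_\In)$, which determine the round. So $g\approx\tilde g$ for a suitably coupled $\tilde g\sim\Nc(0,I/n)$. Gaussian concentration gives ${\rm dist}(\tilde g,\mathcal C)\approx0$.
\qed

\paragraph{Proof of Lemma \ref{jac}.}
{\em Step 1: $q$ as a function of $p$.} We have $Y^\top Y=N+pp^\top+G'^\top G'$ and $G'v=0$. So $y^2$ is the simple top eigenvalue of $\Pi(N+pp^\top)\Pi$, and $v$ is its unit eigenvector with $\ip pv>0$. This defines $y$, $v$, $q$ and $d=\ip pq$ as smooth functions of $p$, on the open subset of $V^\perp$ where that eigenvalue is simple and its eigenvector is not orthogonal to $p$. Then $yu=Fv+\tau de$ and $yh=Nv+\tau dp$ are functions of $(e,p)$.

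Moreover $q=\alpha p_\In+q_E$ with $\alpha=d/y^2$, and
\[
(\alpha,q_E)=\Psi(\zeta),\qquad \zeta=(\|p_\In\|,p_E).
\]
The map $\Psi$ is defined by an eigenvalue problem of size at most $4k+1$. Its graph is therefore semialgebraic, of complexity bounded in terms of $k$. The volume of such a set inside a ball is bounded in terms of the complexity and the radius, by the Cauchy--Crofton formula \cite[Chapter 5]{YC}. Writing $\Delta=\det(I+D\Psi^\top D\Psi)^{1/2}$, this means that
\begin{equation}\label{vol}
\int_{\|\zeta\|\le R,\ \|\Psi(\zeta)\|\le R}\Delta(\zeta)\,d\zeta\le C(k,R).
\end{equation}

{\em Step 2: change of variables.} Let $m'=\dim U^\perp$ and $n'=\dim V^\perp$. The triples $(e,p,G')$ with $\|e\|=1$, $G'^\top e=0$ and $G'q(p)=0$ form a manifold of dimension $m'n'$. Consider the map $(e,p,G')\mapsto G=ep^\top+G'$, and let $P_e^\perp,P_q^\perp$ project off $e$ and $q$. Differentiating the map and the two constraints gives
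\[
\dot G^\top e=\dot p-G'^\top\dot e,\qquad P_e^\perp\dot Gq=d\,\dot e-G'(Dq)\dot p,\qquad P_e^\perp\dot GP_q^\perp=P_e^\perp\dot G'P_q^\perp+\dot e\,p^\top P_q^\perp .
\]
Its Jacobian is therefore $J=|\det(dI-G'(Dq)G'^\top)|$, where the determinant is taken on $(U\oplus\R e)^\perp$. Also $\|G\|_F^2=\|p\|^2+\|G'\|_F^2$. By the area formula, the law of $(e,p,G')$ on the active event is at most
\begin{equation}\label{dens}
(n/2\pi)^{(m'+n'-1)/2}\exp(-n\|p\|^2/2)\;J\;de\,dp\;\gamma_{e,p}(dG').
\end{equation}

{\em Step 3: the Jacobian.} Fix a small $\delta>0$ and discard a negligible event. We may then assume that $\|G\|$ is bounded, and that $|y^2-z|$ and the errors in \eqref{typical} are at most $\delta$. We may also assume that $n^{-1}\log\det(z+2\delta-\Sigma)$ is within $\delta$ of its Marchenko--Pastur value. That value is
\[
(\beta-\eps)\log(\eps\theta+\beta)+\eps\log(\eps\theta)+\beta/\theta+o_\delta(1).
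\]
Indeed, the $\theta$-derivative of the main term is $\beta\varphi z'/z$, in agreement with \eqref{mp}, and the main term is $\beta\log z+o(1)$ as $\theta\to\infty$. By \eqref{typical} we have, up to $o_\delta(1)$,
\begin{equation}\label{sizes}
\alpha=\frac{\sqrt\beta}{\eps\theta+\beta},\qquad \|p_\In\|=\sqrt\eps\,\frac{\eps\theta+\beta}{\eps\theta},\qquad \|p_\In\|^2+\|p_E\|^2=\eps+\beta+\frac{2\beta}\theta .
\end{equation}

Let $\Sigma'=G'P_\In G'^\top$, which is the compression of $\Sigma$ to $e^\perp$, and let $T=\alpha(z+2\delta-\Sigma')$. Since $\Sigma'\preceq y^2I$ and $d=\alpha y^2$, we have $T\succeq\alpha\delta I$ and $\|T^{-1}(dI-\alpha\Sigma')\|\le1$. The derivative $Dq$ is $\alpha P_\In$ plus the matrix $D\Psi$ multiplied on both sides by matrices of bounded norm. Weyl's inequality for singular values $s_i$ now gives
\[
J\le\det T\prod_i\big(1+C_\delta\,s_i(D\Psi)\big)\le C_\delta'\,\Delta(\zeta)\det T .
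\]
By interlacing, $\det(z+2\delta-\Sigma')\le\delta^{-1}\det(z+2\delta-\Sigma)$. Combining this with \eqref{sizes}, for large $n$,
\[
\frac1n\log\det T\le\frac\beta2\log\beta+\frac\eps2\log\eps-\eps\log\|p_\In\|+\frac\beta\theta+o_\delta(1).
\]
The term $\beta/\theta$ cancels against the last expression in \eqref{sizes}, and we obtain
\begin{multline}\label{cancel}
\exp\big(-\tfrac n2(\|p_\In\|^2+\|p_E\|^2)\big)\,J\\
\le\Delta(\zeta)\,\|p_\In\|^{-t}\exp\Big(\tfrac m2(\log\beta-1)+\tfrac t2(\log\eps-1)+o_\delta(1)n\Big).
\end{multline}

{\em Step 4: integration.} Insert \eqref{cancel} in \eqref{dens}. The integral over $G'\in\Bc(e,p)$ is at most $C\exp(-cn)$. The Gaussian density of $p_\Out$ integrates to one. With their shares of the power of $n/2\pi$, the sphere of $e$ and the sphere of $p_\In$ at a fixed radius contribute
\[
\exp\big(\tfrac m2(1-\log\beta)+o(n)\big)\qquad\text{and}\qquad\|p_\In\|^{t}\exp\big(\tfrac t2(1-\log\eps)+o(n)\big),
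\]
by Stirling's formula. These cancel the corresponding factors in \eqref{cancel}. The remaining integral over $\zeta$ is bounded by \eqref{vol}. The total is at most $\exp(-cn+o_\delta(1)n)$, which is exponentially small once $\delta$ is small enough.
\qed

\paragraph{Proof of Lemma \ref{emp}.}
Replace $g_l$ by an independent $\tilde g\sim\Nc(0,I/n)$, and let $\omega_n(\mu)$ be a median of the resulting distance. By the law of large numbers, $\omega_n(\mu_n)\to0$ when $\mu_n$ converges in $d_2$. Let $\mathcal C$ be the set of $\tilde g$ for which the distance is at most $\omega_n(\mu)$. It is determined by $\F_l$ and has measure at least $1/2$. Lemma \ref{one} and Theorem \ref{fresh} give ${\rm dist}(g_l,\mathcal C)\approx0$. The distance is a $1$-Lipschitz function of $g_l$, so the claim follows.
\qed

\paragraph{Proof of Lemma \ref{det}.}
Throughout, $C$ denotes absolute constants. We index the rounds by the scale $\sigma_i=\lambda_i^2/(4\beta)$, which is nonincreasing and at least $\eps_i$. For $s\ge\sigma_L$ let $i(s)$ be the first index with $\sigma_i\le s$, and put $\Pi(s)=\Pi_{i(s)}$ and $P(s)=P_{i(s)}$. For $s\ge\sigma_0$ these are $\Pi_0$ and $0$. Let $K$ be the least number $K\ge1$ such that
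\[
\|\Pi(s)W\Pi(s')\|\le K\,s^{3/8}s'^{1/8}\qquad\text{for all }\sigma_L\le s\le s'.
\]
It is finite, and we will show that $K\le C\sqrt K$. By (ii) and the definition of $M$,
\begin{equation}\label{gam}
\|\Pi(s)\Gamma\|^2\le4\sqrt{\beta s}+2\sqrt\beta\,\|\Pi(s)W\Pi(s)\|\le6K\sqrt{\beta s}.
\end{equation}

{\em Step 1: a positivity identity.} Fix $s'$ with $l=i(s')\ge1$. Define $\Lambda$ on $V_l$ by $\Lambda v_i=\lambda_iv_i$. Then $D=\Lambda-\sqrt\beta\,W^\top$ maps $V_l$ to itself. For $i\le j$ we have $v_j=\Pi_iv_j$, so (i) gives
\[
\ip{v_j}{Mv_i}=\lambda_i\ip{v_j}{v_i}=\max(\lambda_i,\lambda_j)\ip{v_j}{v_i}.
\]
Hence, for $\xi=\sum_{i<l}c_iv_i$,
\begin{align}
2\ip\xi{D\xi}&=2\ip\xi{\Lambda\xi}-\ip\xi{M\xi}+\|\Gamma^\top\xi\|^2\notag\\
&=\sum_{i,j}\min(\lambda_i,\lambda_j)\,c_ic_j\ip{v_i}{v_j}+\|\Gamma^\top\xi\|^2
=\int_0^\infty\Big\|\sum_{i:\lambda_i>\lambda}c_iv_i\Big\|^2d\lambda+\|\Gamma^\top\xi\|^2.\label{pos}
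\end{align}
For $\lambda\le2\sqrt{\beta s'}$ the integrand equals $\|\xi\|^2$. In particular $D$ is invertible on $V_l$. For $s''\ge s'$ and $\lambda\le2\sqrt{\beta s''}$, every $v_i$ omitted from the sum lies in the range of $\Pi(s'')$. The integrand is then at least $\|(I-\Pi(s''))\xi\|^2$.

Let $w\in V_l$ be a unit vector and take $\xi=D^{-1}w$. Then \eqref{pos} is at most $2\|\xi\|$, and these observations give
\begin{equation}\label{xi}
\|\xi\|\le(\beta s')^{-1/2},\qquad \|\Gamma^\top\xi\|^2\le2(\beta s')^{-1/2},\qquad \|(I-\Pi(s''))\xi\|\le\beta^{-1/2}(s's'')^{-1/4}.
\end{equation}

{\em Step 2: early vectors are small on late survivors.} Let $s\le s'$. Since $\Pi(s)\preceq\Pi_i$ for $i<l$, hypothesis (i) gives $\Pi(s)\Lambda\xi=\Pi(s)M\xi$. Thus
\[
\Pi(s)w=\sqrt\beta\,\Pi(s)W\xi+\Pi(s)\Gamma\Gamma^\top\xi .
\]
By \eqref{gam} and \eqref{xi}, the last term has norm at most $\sqrt{12K}\,(s/s')^{1/4}$. For the first term, write
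\[
\xi=\Pi(s')\xi+\sum_{\nu\ge0}\Pi(2^{\nu+1}s')\big(I-\Pi(2^\nu s')\big)\xi .
\]
The definition of $K$ and \eqref{xi} give
\[
\sqrt\beta\,\|\Pi(s)W\xi\|\le K(s/s')^{3/8}\Big(1+\sum_{\nu\ge0}2^{(\nu+1)/8-\nu/4}\Big).
\]
Taking the supremum over $w$, we obtain
\begin{equation}\label{deloc}
\|\Pi(s)P(s')\|\le CK(s/s')^{1/4}\qquad\text{for all }\sigma_L\le s\le s'.
\end{equation}
This is trivially true also when $i(s')=0$.

{\em Step 3: closing the estimate.} For $j\ge i(s')$, insert
\[
I=\big(I-P(s')\big)+\sum_{\nu\ge0}\big(I-P(2^{\nu+1}s')\big)P(2^\nu s')
\]
between $\Pi_jW$ and $\Pi(s')$. Use (iii), the inequality $\eps_{i(s)}\le s$, and \eqref{deloc}. This gives
\begin{equation}\label{close}
\|\Pi_jW\Pi(s')\|\le2\eps_j^{3/8}s'^{1/8}\Big(1+\sum_{\nu\ge0}2^{(\nu+1)/8}\min\{1,CK2^{-\nu/4}\}\Big)\le C\sqrt K\,\eps_j^{3/8}s'^{1/8},
\end{equation}
where the sum was split at $2^{\nu/4}=CK$. Taking $j=i(s)$ shows that $K\le C\sqrt K$, so $K$ is bounded by an absolute constant. Finally, take $j=L$ and $s'=\sigma_L$ in \eqref{close}. Since $\eps_L\le\sigma_L=\lambda_L^2/(4\beta)$,
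\[
\sqrt\beta\,\|\Pi_LW\Pi_L\|\le C\sqrt\beta\,(\eps_L\sigma_L)^{1/4}\le C(\beta\eps_L)^{1/4}\sqrt{\lambda_L}.
\]
\qed

\end{document}
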